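# Recovering Most of a Low-Rank Matrix to Exponential Accuracy from Binary Measurements of Random Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article is concerned with matrix completion when each sampled entry is only compared with a threshold. The positions are independent and uniformly distributed, and the thresholds may depend on earlier answers. Consider any fixed $n\times n$ matrix with known bounds $r$ on its rank and $\gamma$ on its Frobenius norm. We give a procedure that reaches Frobenius error $\varepsilon\le\gamma/2$ outside a set of rows and columns of expected size at most $\beta n$, using $O(\beta^{-1}nr\ln(2r/\beta)\ln(\gamma/\varepsilon))$ comparisons. The error on the remaining submatrix thus decays exponentially in the number of bits per degree of freedom, with no incoherence or conditioning assumption and no factor $\ln n$. The procedure performs polynomially many singular value decompositions on average. It tolerates small independent prequantization errors and a limited number of adversarial sign flips. When $r\le\beta n$, $\beta\le1/5$, and $\varepsilon\le\gamma/32$, the number of comparisons is optimal up to the factor $\ln(2r/\beta)$, whereas nonadaptive thresholds require $\Omega(\beta^{-1}nr\gamma/\varepsilon)$ comparisons.

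*Key words and phrases:* one-bit matrix completion, adaptive thresholds, exponential decay, reweighted singular value thresholding, regularization of random matrices.

*AMS classification:* 94A12, 15A83, 60B20.

## 1 Introduction

We study the recovery of a matrix $\mathbf X\in\mathbb R^{n\times n}$ with $\operatorname{rank}(\mathbf X)\le r$ and $\|\mathbf X\|_F\le\gamma$ from the binary measurements

$$y_i=\operatorname{sgn}(X_{\omega_i}+e_i-\tau_i),\qquad i\in[\![1:m]\!],\tag{1}$$

where $\operatorname{sgn}(0):=1$. The pairs $(\omega_i,e_i)$ are independent and identically distributed. The position $\omega_i$ is uniform in $[\![1:n]\!]^2$, and the prequantization error satisfies $\mathbb E\,e_i^2\le\eta^2/n^2$. This error may be biased and may depend on $\omega_i$, so any fixed perturbation of $\mathbf X$ of Frobenius norm at most $\eta$ is covered. The observer sees $\omega_i$ and chooses the threshold $\tau_i$, possibly using earlier answers and independent random draws. We also allow an adversary to flip at most $b$ of the signs. It knows $\mathbf X$, the past, and the present, but not future random draws.

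For dense Gaussian measurements, Foucart and Lynch [8] proved that adaptive thresholds make the error decay exponentially in the oversampling factor $\lambda:=m/(nr)$. They followed the idea of Baraniuk et al. [2]: center the thresholds at the current estimate, estimate the residual to constant relative accuracy, and repeat. Their argument rests on a restricted isometry property, which fails for entrywise sampling. Bisection is not available either, since most sampled positions occur only once when $m\ll n^2$.

In fact, a matrix with a single nonzero entry shows that some rows and columns must be given up. We therefore measure the quality of an estimate through

$$\operatorname{exc}_\varepsilon(\mathbf M):=\min\big\{|I^c|+|J^c|\ :\ I,J\subseteq[\![1:n]\!],\ \|\mathbf M_{I\times J}\|_F\le\varepsilon\big\},\tag{2}$$

where $\mathbf M_{\Omega}$ denotes $\mathbf M$ with its entries outside $\Omega$ set to zero. Our main result, Theorem 6, produces for each fixed $\mathbf X$ an estimate $\widehat{\mathbf X}$ satisfying

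$$\mathbb E\operatorname{exc}_\varepsilon(\mathbf X-\widehat{\mathbf X})\le\beta n\qquad\text{with}\qquad\varepsilon=\gamma\exp\Big(-\frac{c\,\beta\lambda}{\ln(2r/\beta)}\Big),\tag{3}$$

provided that $\varepsilon\le\gamma/2$, $\eta\le c\varepsilon$, and $b\le c\beta n\ln(\gamma/\varepsilon)$. It compares with earlier work as follows:

- the error bounds for one-bit matrix completion in [3, 4, 5] decay as a power of $m$. Adaptive thresholds were proposed for this problem in [7], but we know of no earlier proof of exponential decay in $m$;
- the measurements are single entries rather than the dense Gaussian functionals of [8]. In exchange, the guarantee excludes a few rows and columns, and it holds for each fixed matrix rather than for all matrices at once;
- guarantees of the form (2) under a rank assumption alone are due to Kelner et al. [11], who recover 99% of the rows and columns from $\widetilde O(n^{1+o(1)}r)$ unquantized entries. We need $O(nr\ln(2r)\ln(\gamma/\varepsilon))$ entries and one bit of each, although our procedure is slower than theirs;
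- for $r\le\beta n$ and $\beta\le1/5$, no procedure does better than $\varepsilon=\gamma2^{-20\beta\lambda}/16$, and none with nonadaptive thresholds does better than $\varepsilon=\gamma/(16(1+20\beta\lambda))$.

Our procedure keeps a separate scale for each row and column, and enlarges the scales of those that fall behind. Some of them fall behind unnoticed. The analysis therefore carries a second, hidden, family of scales, and charges every enlargement to a decrease of the hidden ones.

Section 2 establishes the probabilistic tool that takes the place of a restricted isometry property. Section 3 shows how one batch of measurements improves an estimate. Section 4 iterates this step to obtain (3), and Section 5 proves the lower bounds.

We first fix some notation. A *line* is a row or a column. A *weight* is a vector $\mathbf w\in\mathbb R_+^{2n}$ indexed by the lines, and $|\mathbf w|$ is the sum of its coordinates. With $w(\omega)$ the sum of the weights of the two lines through $\omega$, we define $\mathbf M^{\mathbf w}$ and $\mathbf M^{-\mathbf w}$ by

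$$(\mathbf M^{\pm\mathbf w})_\omega:=\exp(\mp w(\omega))\,M_\omega .$$

This rescaling preserves the rank. Increasing the weight, or restricting to a rectangle $I\times J$, amounts to multiplying on both sides by diagonal contractions, so it increases no singular value. We write $\|\mathbf M\|$ for the operator norm, $\|\mathbf M\|_*$ for the nuclear norm, and $\|\mathbf M\|_1:=\sum_\omega|M_\omega|$. Setting $\sigma_j(\mathbf M):=0$ for $j>n$, we also use the norm

$$\|\mathbf M\|_{(r)}:=\Big(\sum_{j\le r}\sigma_j(\mathbf M)^2\Big)^{1/2}\le\min\big\{\|\mathbf M\|_F,\ \sqrt r\,\|\mathbf M\|\big\}.\tag{4}$$

## 2 A Rescaling Property of Random Matrices

The sampling noise in matrix completion can have a large operator norm, both because its variance is uneven and because some lines are sampled too often. The result of this section says that rescaling removes both effects, at a cost proportional to the total variance.

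**Theorem 1.** Let $\mathbf N_1,\dots,\mathbf N_q\in\mathbb R^{n\times n}$ be independent square-integrable random matrices, each with at most one nonzero entry, whose position may be random. Put $\mathbf N:=\sum_i(\mathbf N_i-\mathbb E\mathbf N_i)$. For every $t>0$, there is a random weight $\mathbf g$ such that

$$\|\mathbf N^{\mathbf g}\|\le t\qquad\text{and}\qquad\mathbb E|\mathbf g|\le\frac{63}{t^2}\sum_{i=1}^q\mathbb E\|\mathbf N_i\|_F^2 .$$

**Remark.** Grothendieck-type arguments were used to regularize random matrices in [12, 14]. The Gaussian comparison in the proof below is due to van Handel [15]. We apply it to a penalized maximum over the cube instead of a maximum over the sphere.

We rely on two classical facts. Grothendieck's inequality [13] gives $\sum_{k,\ell}M_{k,\ell}\langle\mathbf a_k,\mathbf a'_\ell\rangle\le2\max_{\mathbf s,\mathbf s'\in\{\pm1\}^n}\sum_{k,\ell}M_{k,\ell}s_ks'_\ell$ for every real matrix $\mathbf M$ and all unit vectors $\mathbf a_k,\mathbf a'_\ell$. The Sudakov–Fernique inequality [1, Theorem 2.2.3] states that, if two almost surely bounded Gaussian processes have the same mean function, and every increment of the first has variance at most that of the second, then the expected supremum of the first is at most that of the second.

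*Proof.* By homogeneity, we take $t=1$. For $\mathbf M\in\mathbb R^{n\times n}$, set

$$\mathbf S(\mathbf M):=\begin{bmatrix}\mathbf 0&\mathbf M\\ \mathbf M^*&\mathbf 0\end{bmatrix},\qquad\Gamma(\mathbf M):=\min\big\{|\mathbf a|:\ \mathbf a\in\mathbb R_+^{2n},\ \mathbf S(\mathbf M)\preceq\mathbf I+\operatorname{diag}(\mathbf a)\big\}.$$

Let $\mathbf a$ be the minimizer of least Euclidean norm for $\mathbf N$, and put $g_j:=\frac12\ln(1+a_j)$. Then $\mathbf S(\mathbf N^{\mathbf g})\preceq\mathbf I$, i.e., $\|\mathbf N^{\mathbf g}\|\le1$, and $|\mathbf g|\le\Gamma(\mathbf N)/2$. It remains to bound $\mathbb E\,\Gamma(\mathbf N)$.

The program defining $\Gamma$ is strictly feasible, so semidefinite duality gives

$$\Gamma(\mathbf M)=\max\big\{\langle\mathbf S(\mathbf M),\mathbf Y\rangle_F-\operatorname{tr}(\mathbf Y):\ \mathbf Y\succeq\mathbf 0,\ Y_{j,j}\le1\text{ for all }j\big\}.$$

In particular, $\Gamma$ is convex. View a feasible $\mathbf Y$ as a Gram matrix, and absorb the lengths of its vectors into $\mathbf M$. Grothendieck's inequality provides $\mathbf v$ with $v_j=\pm\sqrt{Y_{j,j}}$ and $\langle\mathbf S(\mathbf M),\mathbf Y\rangle_F\le2\mathbf v^*\mathbf S(\mathbf M)\mathbf v$. Hence

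$$\Gamma(\mathbf M)\le\max_{\mathbf v\in[-1,1]^{2n}}\big(2\mathbf v^*\mathbf S(\mathbf M)\mathbf v-\|\mathbf v\|_2^2\big).\tag{5}$$

Let the $\epsilon_i$ be independent random signs and the $\xi_i$ be independent standard Gaussians. Symmetrization, followed by Jensen's inequality with $\mathbb E|\xi_i|=\sqrt{2/\pi}$, yields

$$\mathbb E\,\Gamma(\mathbf N)\le\mathbb E\,\Gamma\Big(2\sum_i\epsilon_i\mathbf N_i\Big)\le\mathbb E\,\Gamma\Big(\sqrt{2\pi}\sum_i\xi_i\mathbf N_i\Big).\tag{6}$$

We now condition on the $\mathbf N_i$. The matrix $\mathbf W:=2\mathbf S(\sqrt{2\pi}\sum_i\xi_i\mathbf N_i)$ is symmetric and has zero diagonal. Its entries above the diagonal are independent centered Gaussians, because each $\mathbf N_i$ has at most one nonzero entry. Let $\mathbf V$ be the matrix of their variances, with row sums $\rho_j$. Then $\sum_j\rho_j=16\pi\sum_i\|\mathbf N_i\|_F^2$. We claim that

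$$\mathbb E\max_{\mathbf v\in[-1,1]^{2n}}\big(\mathbf v^*\mathbf W\mathbf v-\|\mathbf v\|_2^2\big)\le\frac52\sum_j\rho_j .\tag{7}$$

Together with (5) and (6), this proves the theorem with constant $20\pi<63$.

To prove (7), put $n_j(\mathbf v):=(\sum_{k}V_{j,k}v_k^2)^{1/2}$. Let $\boldsymbol\xi'$ be a standard Gaussian vector, and let $\boldsymbol\chi$ be an independent centered Gaussian vector with covariance $(\mathbf V^2)^{1/2}\succeq-\mathbf V$. We compare the processes

$$P_{\mathbf v}:=\mathbf v^*\mathbf W\mathbf v,\qquad Q_{\mathbf v}:=2\sum_j\xi_j'\,v_j\,n_j(\mathbf v)+\sum_j\chi_jv_j^2 .$$

Write $[\mathbf a,\mathbf a']:=\mathbf a^*\mathbf V\mathbf a'$. Given $\mathbf u,\mathbf v$, define entrywise $\mathbf p:=\mathbf u^2$, $\mathbf p':=\mathbf v^2$, $\mathbf z:=\mathbf u\mathbf v$, and $\mathbf s:=\mathbf p+\mathbf p'$. With $c_j:=n_j(\mathbf u)n_j(\mathbf v)$, we have

$$\begin{aligned}\mathbb E(P_{\mathbf u}-P_{\mathbf v})^2&=2[\mathbf p,\mathbf p]+2[\mathbf p',\mathbf p']-4[\mathbf z,\mathbf z],\\ \mathbb E(Q_{\mathbf u}-Q_{\mathbf v})^2&\ge4[\mathbf p,\mathbf p]+4[\mathbf p',\mathbf p']-8\sum_jz_jc_j-[\mathbf p-\mathbf p',\mathbf p-\mathbf p'].\end{aligned}$$

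Split $\mathbf z=\mathbf z_+-\mathbf z_-$ into positive and negative parts. The Cauchy–Schwarz and arithmetic-geometric mean inequalities give $(\mathbf V\mathbf z_+)_j\le c_j\le(\mathbf V\mathbf s)_j/2$, so that $\sum_jz_jc_j\le[\mathbf z_+,\mathbf s]/2-[\mathbf z_-,\mathbf z_+]$. The second variance therefore exceeds the first by at least

$$[\mathbf s,\mathbf s]+4[\mathbf z,\mathbf z]-8\sum_jz_jc_j\ \ge\ [\mathbf s-2\mathbf z_+,\mathbf s-2\mathbf z_+]+4[\mathbf z_-,\mathbf z_-]\ \ge\ 0 .$$

The last inequality holds because $\mathbf V$, $\mathbf s-2\mathbf z_+$, and $\mathbf z_-$ have nonnegative entries. By the Sudakov–Fernique inequality, the left-hand side of (7) is at most $\mathbb E\max_{\mathbf v}(Q_{\mathbf v}-\|\mathbf v\|_2^2)$.

On the cube, $n_j(\mathbf v)^2\le\rho_j$, and so

$$2\xi_j'v_jn_j(\mathbf v)\le\frac{v_j^2}2+2(\xi_j')^2\rho_j,\qquad\chi_jv_j^2\le\frac{v_j^2}2+\frac{\chi_j^2}2 .$$

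Finally, $\mathbb E\chi_j^2=((\mathbf V^2)^{1/2})_{j,j}\le((\mathbf V^2)_{j,j})^{1/2}\le\rho_j$. Summing over $j$ gives (7). □

We shall also need two deterministic statements of the same kind.

**Lemma 2.** Let $\mathbf M\in\mathbb R^{n\times n}$ and $t>0$.

(a) There is a weight $\mathbf f$ with $\max_\omega|(\mathbf M^{\mathbf f})_\omega|\le t$ and $|\mathbf f|\le\|\mathbf M\|_*/t$.

(b) There is a weight $\mathbf f$ with $\|\mathbf M^{\mathbf f}\|\le t$ and $|\mathbf f|\le\|\mathbf M\|_1/t$.

*Proof.* In both cases, we attach a number $a_j\ge0$ to each line and set $f_j:=\frac12\ln\max\{1,a_j/t\}$. Then $\exp(-2f_j)a_j\le t$ and $|\mathbf f|\le\sum_ja_j/(2t)$.

For (a), the singular value decomposition attaches a vector $\mathbf p_j$ to each line, in such a way that each entry of $\mathbf M$ is the inner product of the vectors of its two lines and $\sum_j\|\mathbf p_j\|_2^2=2\|\mathbf M\|_*$. Take $a_j:=\|\mathbf p_j\|_2^2$ and use the Cauchy–Schwarz inequality.

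For (b), let $a_j$ be the $\ell_1$-norm of line $j$, so that $\sum_ja_j=2\|\mathbf M\|_1$. With $k$ running over rows and $\ell$ over columns, unit vectors $\mathbf u,\mathbf v$ satisfy

$$|\mathbf u^*\mathbf M^{\mathbf f}\mathbf v|\le\frac12\sum_{k,\ell}|M_{k,\ell}|\big(\exp(-2f_k)u_k^2+\exp(-2f_\ell)v_\ell^2\big)\le t.\qquad\square$$

## 3 Improving an Estimate with One Batch

In this section, the target accuracy is normalized to $\varepsilon=1$, and we assume that $\eta\le\nu:=\exp(-8)$. Given a parameter $K\ge1$, we set

$$L:=\frac{30K\sqrt r}{n},\qquad\Lambda:=\ln(1+nL),\qquad q_1:=\Big\lceil\frac{8Knr}{\nu}\Big\rceil,\qquad q_2:=\lceil K\Lambda nr\rceil .$$

The observer holds an estimate $\mathbf Z$ of rank at most $3r$ and a weight $\mathbf w$. The analysis involves an additional weight $\mathbf d$, unknown to the observer, such that

$$\|(\mathbf X-\mathbf Z)^{\mathbf w+\mathbf d}\|_F\le1.\tag{8}$$

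The weight $\mathbf d$ is a graded version of the unknown exceptional sets used in [11]. Our aim is to reduce the right-hand side of (8) to $\exp(-2)$, while barely increasing the expected value of the potential

$$\Phi(\mathbf w,\mathbf d):=|\mathbf w|+36\,|\mathbf d| .$$

### 3.1 Measuring the residual

A batch consists of $q_1+q_2$ measurements with thresholds

$$\tau_i=Z_{\omega_i}+\exp(w(\omega_i))\,\zeta_i,$$

where the $\zeta_i$ are drawn independently.

The first $q_1$ measurements are *probes*, for which $\zeta_i=\pm L$ with equal probability. Starting with no flagged line, we go through the probes in order. If $y_i=\operatorname{sgn}(\zeta_i)$ and neither line through $\omega_i$ is flagged yet, we flag both lines. This is the greedy matching rule familiar from the approximation of vertex covers. Let $\mathcal F$ be the final set of flagged lines, and let $\Omega$ be the rectangle of positions lying on no flagged line.

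For the other $q_2$ measurements, $\zeta_i$ has density $\varphi(t):=1/(2\Lambda(|t|+1/n))$ on $[-L,L]$. Let $\mathbf E_\omega$ be the matrix with a one at $\omega$ and zeros elsewhere. Summing over these $q_2$ measurements, we form

$$\mathbf H:=\frac{n^2}{q_2}\sum_i\frac{y_i+\operatorname{sgn}(\zeta_i)}{2\varphi(\zeta_i)}\,\mathbf E_{\omega_i},\qquad\mathbf G:=\mathbf Z+(\mathbf H_\Omega)^{-\mathbf w},\qquad\mathbf w':=\mathbf w+9\cdot\mathbf 1_{\mathcal F}.\tag{9}$$

In the next statement and its proof, expectations are conditional on everything that precedes the batch.

**Theorem 3.** Suppose that $\mathbf Z,\mathbf w,\mathbf d$ are determined before the batch, that $\operatorname{rank}(\mathbf Z)\le3r$, and that (8) holds. Let $b_0$ be the number of signs flipped during the batch. There is a random weight $\mathbf d'$, determined at the end of the batch, such that

$$\|(\mathbf X-\mathbf G)^{\mathbf w'+\mathbf d'}\|_{(r)}\le4\nu\tag{10}$$

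and, for an absolute constant $C_0\ge1$,

$$\mathbb E\,\Phi(\mathbf w',\mathbf d')\le\Phi(\mathbf w,\mathbf d)+C_0\Big(\frac nK+\mathbb E\,b_0\Big).\tag{11}$$

*Proof.* Put $\mathbf F:=(\mathbf X-\mathbf Z)^{\mathbf w}$. The matrix $\mathbf F^{\mathbf d}$ has rank at most $4r$, so $\|\mathbf F^{\mathbf d}\|_*\le2\sqrt r$. By Lemma 2(a), there is a weight $\tilde{\mathbf d}\ge\mathbf d$, determined before the batch, with

$$|\tilde{\mathbf d}|\le|\mathbf d|+\frac nK,\qquad\max_\omega|(\mathbf F^{\tilde{\mathbf d}})_\omega|\le\frac{2K\sqrt r}{n},\qquad\|\mathbf F^{\tilde{\mathbf d}}\|_F\le1.\tag{12}$$

Before any flip, the $i$th sign is $\operatorname{sgn}(x_i-\zeta_i)$, where $x_i:=F_{\omega_i}+\exp(-w(\omega_i))e_i$.

*Step 1: the probes.* Let $\mu:=|\mathcal F|/2$ be the number of flagged pairs. Suppose that a pair is flagged by an unflipped probe with $|e_i|<L/2$. Then $|x_i|\ge L$, hence $|F_{\omega_i}|>15K\sqrt r/n$. Since $15/2>\exp(2)$, (12) forces $\tilde d(\omega_i)>2$. One line of the pair therefore has $\tilde d_j>1$.

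By Markov's inequality, the expected number of probes with $|e_i|\ge L/2$ is at most $4q_1\nu^2/(nL)^2\le n/K$. The flagged pairs are disjoint, so we obtain

$$\mathbb E\,\big|(\tilde{\mathbf d}-\mathbf 1_{\mathcal F})_+\big|\le|\mathbf d|+\frac{2n}K-\mathbb E\mu+\mathbb E\,b_0.\tag{13}$$

Next, let $\pi_\omega:=\mathbb P(|x_i|>L\mid\omega_i=\omega)$. Let $\Omega_i\supseteq\Omega$ be the set of positions lying on no flagged line just before probe $i$. Consider the event that $\omega_i\in\Omega_i$ and that the unflipped sign equals $\operatorname{sgn}(\zeta_i)$. Given the past, it has probability at least $\sum_{\omega\in\Omega_i}\pi_\omega/(2n^2)$. When it occurs, either a pair is flagged or the sign is flipped. Summing over the probes gives

$$\mathbb E\sum_{\omega\in\Omega}\pi_\omega\le\frac{2n^2}{q_1}\,\mathbb E(\mu+b_0).\tag{14}$$

*Step 2: decomposition of $\mathbf H$.* For the other measurements, put

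$$h_i:=\frac{\operatorname{sgn}(x_i-\zeta_i)+\operatorname{sgn}(\zeta_i)}{2\varphi(\zeta_i)}.$$

Almost surely, $h_i$ equals $\operatorname{sgn}(x_i)/\varphi(\zeta_i)$ if $\zeta_i$ lies between $0$ and $x_i$, and vanishes otherwise. Writing $\operatorname{clip}$ for the projection onto $[-L,L]$, we deduce

$$\mathbb E_{\zeta_i}h_i=\operatorname{clip}(x_i),\qquad\mathbb E_{\zeta_i}h_i^2\le\int_0^{|x_i|}2\Lambda\Big(t+\frac1n\Big)dt\le\Lambda\Big(2x_i^2+\frac1{n^2}\Big).\tag{15}$$

Let $\mathbf H_0:=(n^2/q_2)\sum_ih_i\mathbf E_{\omega_i}$. Then

$$\mathbf H=\mathbf F+\mathbf R-\mathbf B+\mathbf N+\boldsymbol\Delta,\qquad\mathbf N:=\mathbf H_0-\mathbb E\mathbf H_0,\qquad\boldsymbol\Delta:=\mathbf H-\mathbf H_0,$$

where

$$R_\omega:=\exp(-w(\omega))\,\mathbb E(e_i\mid\omega_i=\omega),\qquad B_\omega:=\mathbb E(x_i-\operatorname{clip}(x_i)\mid\omega_i=\omega).$$

Jensen's inequality gives $\|\mathbf R\|_F\le\nu$.

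*Step 3: the sampling noise.* We apply Theorem 1 with $t=\nu/\sqrt r$ to the independent matrices $\mathbf N_i:=(n^2/q_2)\,h_i\,\mathbf E_{\omega_i}^{\tilde{\mathbf d}}$. From (12), (15), and $x_i^2\le2F_{\omega_i}^2+2e_i^2$, we get

$$\sum_i\mathbb E\|\mathbf N_i\|_F^2\le\frac{n^4}{q_2}\,\Lambda\,\frac{4+4\nu^2+1}{n^2}\le\frac{6n}{Kr}.$$

Hence there is a random weight $\mathbf g_1$ with

$$\|\mathbf N^{\tilde{\mathbf d}+\mathbf g_1}\|\le\frac\nu{\sqrt r},\qquad\mathbb E|\mathbf g_1|\le\frac{378}{\nu^2}\,\frac nK .\tag{16}$$

*Step 4: clipping and flips.* We have

$$|x_i-\operatorname{clip}(x_i)|\le|F_{\omega_i}|\,1_{\{|x_i|>L\}}+(|e_i|-L)_+\le|F_{\omega_i}|\,1_{\{|x_i|>L\}}+e_i^2/L .$$

Moreover, a flip changes one entry of $\mathbf H$ by at most $(n^2/q_2)\,2\Lambda(L+1/n)\le62/\sqrt r$. In view of (12),

$$\big\|((\mathbf B-\boldsymbol\Delta)_\Omega)^{\tilde{\mathbf d}}\big\|_1\le\frac{2K\sqrt r}n\sum_{\omega\in\Omega}\pi_\omega+\frac{\nu^2}L+\frac{62\,b_0}{\sqrt r}.$$

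By Lemma 2(b), (14), and the choice of $q_1$, there is a random weight $\mathbf g_2$ with

$$\big\|((\mathbf B-\boldsymbol\Delta)_\Omega)^{\tilde{\mathbf d}+\mathbf g_2}\big\|\le\frac\nu{\sqrt r},\qquad\mathbb E|\mathbf g_2|\le\frac12\mathbb E(\mu+b_0)+\frac nK+\frac{62}\nu\,\mathbb E\,b_0.\tag{17}$$

*Step 5: conclusion.* Define $\mathbf d':=(\tilde{\mathbf d}-\mathbf 1_{\mathcal F})_++\mathbf g_1+\mathbf g_2$. Then $\mathbf w'+\mathbf d'\ge\mathbf w+\mathbf f$, where $\mathbf f:=\tilde{\mathbf d}+8\cdot\mathbf 1_{\mathcal F}+\mathbf g_1+\mathbf g_2$. We rescale by $\mathbf f$ the identity

$$(\mathbf X-\mathbf G)^{\mathbf w}=(\mathbf F-\mathbf F_\Omega)-\mathbf R_\Omega-\mathbf N_\Omega+(\mathbf B-\boldsymbol\Delta)_\Omega .$$

The first term is supported on flagged lines, so its Frobenius norm after rescaling is at most $\exp(-8)=\nu$. The second also has Frobenius norm at most $\nu$. The last two have operator norm at most $\nu/\sqrt r$, by (16), (17), and the fact that $\Omega$ is a rectangle. Thus (10) follows from (4).

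Finally, (13), (16), and (17) give $\mathbb E|\mathbf d'|\le|\mathbf d|-\mathbb E\mu/2+C(n/K+\mathbb E\,b_0)$ for an absolute constant $C$, while $|\mathbf w'|=|\mathbf w|+18\mu$. The terms in $\mathbb E\mu$ cancel in the potential, which proves (11). □

### 3.2 Reweighted singular value thresholding

The matrix $\mathbf G$ must now be brought back to low rank. Truncating the singular value decomposition of $\mathbf G^{\mathbf w'+\mathbf d'}$ would do, but $\mathbf d'$ is unknown. A similar obstacle makes the rank of the iterates grow in [11]. We avoid it by letting the singular vectors indicate which weights to raise.

Suppose that the columns of $\mathbf U,\mathbf V\in\mathbb R^{n\times k}$ are $k$ leading left and right singular vectors of $\mathbf M$. Let $\operatorname{lev}_k(\mathbf M)\in[0,1]^{2n}$ list the squared Euclidean norms of the rows of $\mathbf U$ and of $\mathbf V$. These leverage scores sum to $2k$. Starting from $\mathbf w'':=\mathbf w'$, we run the loop

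$$\text{while}\quad\sigma_{3r}(\mathbf G^{\mathbf w''})>\frac{100\nu}{\sqrt r},\qquad\text{do}\quad\mathbf w''\leftarrow\mathbf w''+\operatorname{lev}_{3r}(\mathbf G^{\mathbf w''}),\tag{18}$$

and we then set

$$\mathbf Z':=\big(\text{best rank-}3r\text{ approximant to }\mathbf G^{\mathbf w''}\big)^{-\mathbf w''}.\tag{19}$$

**Theorem 4.** Under (10), the loop (18) stops after a finite number $p$ of passes, and there is a weight $\mathbf d''$ such that

$$\|(\mathbf X-\mathbf Z')^{\mathbf w''+\mathbf d''}\|_F\le\exp(-2),\qquad\Phi(\mathbf w'',\mathbf d'')\le\Phi(\mathbf w',\mathbf d')-3rp .$$

**Remark.** Weighted truncation with removal of suspicious rows appears in [10], and leverage scores are balanced by rescaling in [9]. Charging each modification to progress on the unknown bad set is the principle behind filtering in robust statistics [6].

The proof rests on the following lemma. It says that a submatrix inherits many large singular values unless the deleted lines carry substantial leverage.

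**Lemma 5.** Let $\mathbf M\in\mathbb R^{n\times n}$ satisfy $\sigma_k(\mathbf M)>0$. Let $\theta$ be the sum of $\operatorname{lev}_k(\mathbf M)$ over the rows outside $I$ and the columns outside $J$. For every integer $s\ge0$ with $s+4\theta<k$,

$$\sigma_{s+1}(\mathbf M_{I\times J})\ge\frac5{16}\,\sigma_k(\mathbf M).$$

*Proof.* Put $\sigma:=\sigma_k(\mathbf M)$. Write $\mathbf M=\mathbf U\boldsymbol\Sigma\mathbf V^*+\mathbf M'$, where $\mathbf U^*\mathbf M'=\mathbf 0$, $\mathbf M'\mathbf V=\mathbf 0$, and $\|\mathbf M'\|\le\sigma$. Let $\mathbf P,\mathbf Q$ be the coordinate projectors onto $I,J$. The matrices $\mathbf A_1:=\mathbf U^*\mathbf P\mathbf U$ and $\mathbf A_2:=\mathbf V^*\mathbf Q\mathbf V$ lie between $\mathbf 0$ and $\mathbf I$, and $\operatorname{tr}(\mathbf I-\mathbf A_1)+\operatorname{tr}(\mathbf I-\mathbf A_2)=\theta$.

Let $\mathcal S_j\subseteq\mathbb R^k$ be spanned by the eigenvectors of $\mathbf A_j$ with eigenvalue at least $3/4$. The codimensions of $\mathcal S_1$ and $\mathcal S_2$ sum to at most $4\theta$. Therefore the space

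$$\mathcal S:=\{\mathbf x\in\mathcal S_2:\ \boldsymbol\Sigma\mathbf A_2\mathbf x\in\mathcal S_1\}$$

has dimension at least $s+1$. For a unit vector $\mathbf x\in\mathcal S$, we have $\|\boldsymbol\Sigma\mathbf A_2\mathbf x\|_2\ge3\sigma/4$. Let $\mathbf z\in\mathcal S_1$ be the normalization of $\boldsymbol\Sigma\mathbf A_2\mathbf x$. Both $(\mathbf I-\mathbf P)\mathbf U\mathbf z$ and $(\mathbf I-\mathbf Q)\mathbf V\mathbf x$ have norm at most $1/2$, so

$$\begin{aligned}(\mathbf U\mathbf z)^*\mathbf P\mathbf M\mathbf Q(\mathbf V\mathbf x)&=\|\boldsymbol\Sigma\mathbf A_2\mathbf x\|_2\;\mathbf z^*\mathbf A_1\mathbf z+((\mathbf I-\mathbf P)\mathbf U\mathbf z)^*\,\mathbf M'\,(\mathbf I-\mathbf Q)\mathbf V\mathbf x\\&\ge\frac9{16}\sigma-\frac14\sigma=\frac5{16}\sigma .\end{aligned}$$

The Courant–Fischer characterization of singular values concludes the proof. □

*Proof of Theorem 4.* We start from $\mathbf d'':=\mathbf d'$. Whenever a pass adds a vector $\boldsymbol\ell$ to $\mathbf w''$, we replace $\mathbf d''$ by $(\mathbf d''-\boldsymbol\ell)_+$. The sum $\mathbf w''+\mathbf d''$ never decreases, so $\|(\mathbf X-\mathbf G)^{\mathbf w''+\mathbf d''}\|_{(r)}\le4\nu$ throughout.

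At the beginning of a pass, let $I$ and $J$ be the sets of rows and columns with $d_j''<1$. Since $\operatorname{rank}(\mathbf X)\le r$, Weyl's inequality gives

$$\sigma_{2r+1}\big((\mathbf G^{\mathbf w''})_{I\times J}\big)\le\sigma_{r+1}\big(((\mathbf X-\mathbf G)^{\mathbf w''})_{I\times J}\big)\le\exp(2)\,\frac{4\nu}{\sqrt r}<\frac5{16}\cdot\frac{100\nu}{\sqrt r}.$$

Lemma 5, with $k=3r$ and $s=2r$, then forces $\theta\ge r/4$. Every line outside $I$ and $J$ has $d_j''\ge1\ge\ell_j$, so the pass lowers $|\mathbf d''|$ by at least $r/4$. It raises $|\mathbf w''|$ by $6r$. The potential thus drops by at least $9r-6r=3r$. As the potential is nonnegative, the loop stops.

At that point, $\|(\mathbf G-\mathbf Z')^{\mathbf w''}\|\le100\nu/\sqrt r$. Because $\mathbf X-\mathbf Z'$ has rank at most $4r$,

$$\|(\mathbf X-\mathbf Z')^{\mathbf w''+\mathbf d''}\|_F\le2\,\|(\mathbf X-\mathbf Z')^{\mathbf w''+\mathbf d''}\|_{(r)}\le2(4\nu+100\nu)\le\exp(-2).\qquad\square$$

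## 4 Reaching Exponential Accuracy

We now assemble the procedure, still working in units where $\varepsilon=1$. Set

$$K:=\lceil4C_0/\beta\rceil,\qquad T:=\lceil\ln(\gamma/\varepsilon)\rceil,\qquad\mathbf Z^{(0)}:=\mathbf 0,\qquad\mathbf w^{(0)}:=T\cdot\mathbf 1 .$$

For $t\in[\![1:2T]\!]$, take a fresh batch, apply (9), (18), and (19) to $(\mathbf Z^{(t-1)},\mathbf w^{(t-1)})$, and put

$$\mathbf Z^{(t)}:=\mathbf Z',\qquad\mathbf w^{(t)}:=(\mathbf w''-\mathbf 1)_+ .\tag{20}$$

After the last batch, draw $t^\star$ uniformly from $[\![T+1:2T]\!]$ and output $\widehat{\mathbf X}:=\mathbf Z^{(t^\star)}$. The first $T$ batches remove the initial weight, and the last $T$ let the delayed lines catch up.

**Theorem 6.** There exist absolute constants $c,C>0$ with the following property. Given $r\in[\![1:n]\!]$, $\beta\in(0,1]$, and $0<\varepsilon\le\gamma/2$, the procedure above makes

$$m\le C\,\frac{nr}{\beta}\,\ln\Big(\frac{2r}\beta\Big)\,\ln\Big(\frac\gamma\varepsilon\Big)\tag{21}$$

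measurements of type (1), in $2\lceil\ln(\gamma/\varepsilon)\rceil$ batches. Let $\mathbf X\in\mathbb R^{n\times n}$ be any fixed matrix with $\operatorname{rank}(\mathbf X)\le r$ and $\|\mathbf X\|_F\le\gamma$. If $\eta\le c\varepsilon$ and $b\le c\beta n\ln(\gamma/\varepsilon)$, then the output has rank at most $3r$ and satisfies

$$\mathbb E\operatorname{exc}_\varepsilon(\mathbf X-\widehat{\mathbf X})\le\beta n .$$

The expected number of singular value decompositions is at most $C(1+\beta n/r)\ln(\gamma/\varepsilon)$.

**Remark.** Solving (21) for $\varepsilon$ gives (3). Running the procedure with $\beta/10$ in place of $\beta$ leaves at most $\beta n$ exceptional lines with probability at least $9/10$, by Markov's inequality. The procedure is not claimed to identify these lines.

*Proof.* Dividing all quantities by $\varepsilon$, we assume that $\varepsilon=1$. We take $c\le\min\{\nu,1/(2C_0)\}$, so that Section 3 applies. The count (21) follows from $m=2T(q_1+q_2)$ and $\Lambda=\ln(1+30K\sqrt r)$.

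We construct by induction weights $\mathbf d^{(t)}$, determined by the first $t$ batches, such that

$$\|(\mathbf X-\mathbf Z^{(t)})^{\mathbf w^{(t)}+\mathbf d^{(t)}}\|_F\le1.\tag{22}$$

Since $\gamma\exp(-2T)\le1$, we can take $\mathbf d^{(0)}:=\mathbf 0$. Given $\mathbf d^{(t-1)}$, Theorems 3 and 4 provide $\mathbf d''$. We put

$$\mathbf u:=\mathbf w''+\mathbf d'',\qquad\mathbf d^{(t)}:=(\mathbf u-\mathbf 1)_+-(\mathbf w''-\mathbf 1)_+,\qquad D_t:=\sum_j\min\{u_j,1\}.$$

Then $\mathbf 0\le\mathbf d^{(t)}\le\mathbf d''$ and $\mathbf w^{(t)}+\mathbf d^{(t)}=(\mathbf u-\mathbf 1)_+$. Lowering every weight by at most one multiplies the Frobenius norm by at most $\exp(2)$, so (22) follows from Theorem 4.

The quantity $D_t$ plays two roles. First, the lines with $u_j\le1$ have weight zero in (22). Keeping only these lines shows that

$$\operatorname{exc}_1(\mathbf X-\mathbf Z^{(t)})\le D_t.\tag{23}$$

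Second, both weights decrease in the passage from $(\mathbf w'',\mathbf d'')$ to $(\mathbf w^{(t)},\mathbf d^{(t)})$, by a total of $D_t$. The potential therefore drops by at least $D_t$.

Let $\Phi_t:=\Phi(\mathbf w^{(t)},\mathbf d^{(t)})$. Let $p_t$ and $b_t$ be the numbers of passes and of flips at stage $t$. With Theorems 3 and 4, we obtain

$$\mathbb E(\Phi_t+D_t+3rp_t)\le\mathbb E\,\Phi_{t-1}+C_0\Big(\frac nK+\mathbb E\,b_t\Big).$$

We sum over $t$, using $\Phi_0=2nT$ and $\Phi_{2T}\ge0$, to find

$$\sum_{t=1}^{2T}\mathbb E(D_t+3rp_t)\le2nT+C_0\Big(\frac{2Tn}K+b\Big)\le2nT+\beta nT .$$

The observer's weights decrease only in (20), and by at most one per stage. Hence, at any stage $t\le T$, we have $\mathbf u\ge\mathbf w''\ge(T-t+1)\mathbf 1\ge\mathbf 1$, so that $D_t=2n$. Subtracting these terms leaves

$$\sum_{t=T+1}^{2T}\mathbb E\,D_t+3r\sum_{t=1}^{2T}\mathbb E\,p_t\le\beta nT .$$

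It follows that $\mathbb E\,D_{t^\star}\le\beta n$, and (23) gives the required estimate. Stage $t$ uses $p_t+1$ singular value decompositions, so their expected total number is at most $2T+\beta nT/(3r)$. □

## 5 Limits of Adaptive and Nonadaptive Thresholds

In this last section, we show that the dependence of (21) on $\varepsilon$ is optimal, that the factor $nr/\beta$ is needed, and that adaptivity is responsible for the exponential rate. Thresholds are called nonadaptive when they depend only on the positions and on independent random draws. No restriction is placed on computation, and all the positions may be revealed in advance.

**Theorem 7.** Let $\beta\le1/5$, $1\le r\le\beta n$, and $\eta=b=0$. Suppose that a possibly randomized procedure makes $m=\lambda nr$ measurements of type (1) and achieves $\mathbb E\operatorname{exc}_\varepsilon(\mathbf X-\widehat{\mathbf X})\le\beta n$ for each $\mathbf X$ with $\operatorname{rank}(\mathbf X)\le r$ and $\|\mathbf X\|_F\le\gamma$. Then

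$$\varepsilon\ge\frac{\gamma}{16}\,2^{-20\beta\lambda}.$$

If its thresholds are nonadaptive, then

$$\varepsilon\ge\frac{\gamma}{16(1+20\beta\lambda)} .$$

*Proof.* Put $g:=\lceil4\beta n/r\rceil$ and $h:=gr$, so that $4\beta n\le h\le5\beta n\le n$. Divide the first $h$ rows into $r$ groups of $g$ rows. Call the intersection of a group with a column a *cell*. Let $\mathbf X$ vanish outside the first $h$ rows and be constant on each cell, with independent values uniform in $[0,\alpha]$, where $\alpha:=\gamma/\sqrt{hn}$. Then $\operatorname{rank}(\mathbf X)\le r$ and $\|\mathbf X\|_F\le\gamma$.

Set $V:=2^{20\beta\lambda}$ in the general case and $V:=1+20\beta\lambda$ in the nonadaptive case. A position $\omega$ in the first $h$ rows is called *wrong* if $|X_\omega-\widehat X_\omega|>\alpha/(8V)$.

Fix such a position, and let $M$ be the number of measurements falling in its cell. We have $\mathbb EM=mg/n^2\le5\beta\lambda$, so $M\le20\beta\lambda$ with probability at least $3/4$.

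Condition on all the positions, on the random draws of the procedure, and on the values of the other cells. Every sign from outside the cell is then determined by the earlier signs. As $X_\omega$ varies, the vector $\mathbf y$ therefore takes at most $2^M$ values. With nonadaptive thresholds, it takes at most $M+1$ values. Thus, when $M\le20\beta\lambda$, the estimate $\widehat X_\omega$ takes at most $V$ values, and $X_\omega$ lies within $\alpha/(8V)$ of one of them with probability at most $1/4$.

Consequently, each of the $hn$ positions is wrong with probability at least $1/2$. On the other hand, a line contains $n$ positions, so by (2) the number of wrong positions is at most

$$n\operatorname{exc}_\varepsilon(\mathbf X-\widehat{\mathbf X})+\Big(\frac{8V\varepsilon}{\alpha}\Big)^2 .$$

Taking expectations and using $\beta n^2\le hn/4$, we arrive at

$$\frac{hn}2\le\frac{hn}4+hn\Big(\frac{8V\varepsilon}\gamma\Big)^2,$$

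that is, $\varepsilon\ge\gamma/(16V)$. □

For $\varepsilon\le\gamma/32$, and in the range of Theorem 7, adaptive thresholds thus require $m\ge c\beta^{-1}nr\ln(\gamma/\varepsilon)$ and nonadaptive ones require $m\ge c\beta^{-1}nr\gamma/\varepsilon$. The only gap with (21) is the factor $\ln(2r/\beta)$, which comes from the range of the density $\varphi$. We do not know to what extent it can be reduced.
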